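\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[noadjust]{cite}
\usepackage[breaklinks=true,colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
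\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\vm}{v_{\max}}
\newcommand{\um}{u_{\max}}
\newcommand{\unom}{\bfu_{\mathrm{nom}}}
\newcommand{\ub}{\bfu_{\mathrm{b}}}
\newcommand{\uK}{\bfu_{\calK}}
\newcommand{\ab}{a_{\mathrm{b}}}
\newcommand{\uopt}{u_{\mathrm{opt}}}
\newcommand{\Alow}{A_{\mathrm{low}}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE\bf \textsc{BubbleCBF} on Arbitrary Finite Bubble Covers,\\
with Sharp Input Bounds for Double Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textsc{BubbleCBF} safety filter of Amani et al.\ keeps a second-order system inside a finite union of balls, called bubbles, by solving a quadratic program. Its guarantee assumes nondegenerate bubble intersections and an upper bound on the barrier gain. We remove both hypotheses for the same program and the same safe set. For fully actuated dynamics and any bubbles, gain, and speed limit, the filter is feasible, continuous, and safe under an explicit condition that all small safety margins satisfy. We then find in closed form the acceleration that the program requires. For a double integrator, this bound is necessary and sufficient for feasibility on every such cover. Finally, for systems that can brake along a straight line and locally Lipschitz nominal inputs, we construct a locally Lipschitz filter. It renders a superset of the \textsc{BubbleCBF} safe set invariant, using a deceleration that depends on the gain, margins, and speed limit but not on the bubbles. For double integrators in dimension at least two, no continuous feedback has a smaller worst-case input threshold. This second filter also applies to differential-drive robots at zero speed.
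\end{abstract}

\section{Introduction}
A robot can describe the free space around it by a collection of balls, or \emph{bubbles}, each obtained from one query of a signed distance function. When the input acts on acceleration, staying in the union of the bubbles also restricts the velocity. A control barrier function (CBF) \cite{ames} expresses this restriction for one bubble. Where several bubbles meet, their CBF constraints may call for accelerations in opposing directions, and a continuous controller has to satisfy them together.

Amani et al.~\cite{bubble} handle this conflict with a quadratic program (QP) called \textsc{BubbleCBF}. Their main theorem \cite[Thm.~IV.2]{bubble} states that the QP is feasible, has a continuous solution, and renders a velocity-dependent set $\calS$ forward invariant. Besides full actuation and growth conditions on the dynamics, it requires that intersecting bubbles share an interior point, that the safety margins be small, and that the barrier gain satisfy $\gamma<\vm/r_{\max}$. Here $\vm$ is the speed limit and $r_{\max}$ is the largest radius. The accompanying input bound is only sufficient, and it diverges as any one overlap becomes thin.

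We determine which of these requirements are needed. The key observation is that a weighted average of bubble constraints is the constraint of another bubble. By the minimax theorem, compatibility of any number of constraints then reduces to a computation for one bubble, which can be done exactly. The paper makes three contributions.

\begin{itemize}
\item For fully actuated systems, we prove the conclusions of \cite[Thm.~IV.2]{bubble} without the intersection assumption, the gain bound, or the growth conditions, and under a weaker condition on the margins (Theorem~\ref{thm:safe}). Margins slightly beyond this condition make the QP infeasible for some speed limit (Proposition~\ref{prop:margin}).

\item Under the same margin condition, we find the exact acceleration that the QP requires (Theorem~\ref{thm:input}). It depends on the cover only through a \emph{neck radius} $\rho$. For a double integrator and the best gain, it is about $3.33\,\vm^2/\rho$, whereas the bound of \cite{bubble} is at least $4\vm^2r_{\max}/\rho^2$.

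\item For systems that can brake in a straight line, we give a filter that needs no margin condition, is locally Lipschitz when the nominal input is, and renders a superset of $\calS$ invariant. It needs only a deceleration above $\frac12\vm\max\{\gamma,\vm^2/\epsilon\}$, where $\epsilon$ is the smallest margin (Theorem~\ref{thm:brake}). For double integrators in dimension at least two, this threshold is optimal among all continuous feedbacks in the worst case over covers (Theorem~\ref{thm:optimal}).
\end{itemize}

\section{Related Work}
The closest work is \cite{bubble}, whose safe set and QP we use unchanged in Section~\ref{sec:bubble}. That design combines higher-order CBFs \cite{hocbf} with the all-components QP of Alyaseen et al.~\cite{alyaseen}, which was applied to unions of polytopes in \cite{linear}. Barbosa et al.~\cite{barbosa} use higher-order CBFs on a sequence of ellipsoids. The general results on unions of safe sets in \cite{alyaseen} and in Ong et al.~\cite{safespace} derive continuity and invariance from an assumption that the active constraints are strictly compatible. We follow their argument for that step. Our contribution is to establish the compatibility and its exact cost in acceleration. Convex combinations of spheres come from computational geometry, where Edelsbrunner~\cite{edelsbrunner} uses them to define skin surfaces. Minimax duality is a standard pointwise feasibility test and is applied to second-order CBFs in \cite{yang}.

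Our second filter is a backup CBF design \cite{backup}, with braking as the backup policy. Singletary et al.~\cite{singletary} obtain a Lipschitz safe controller by blending the nominal input with a backup input, and we borrow this device. Our constraints resemble those of Uzun and Da\c{s}~\cite{uzun}, whose semi-infinite program is always feasible and has a continuous solution where the backup margin is positive. Lipschitz continuity of QPs with penalized constraints is also known; see, e.g., \cite{soft}. What is new in Section~\ref{sec:brake} is the deceleration at which the braking set contains $\calS$, together with the matching lower bound. That bound quantifies a classical obstruction: a continuous feedback cannot decide between the two sides of an obstacle \cite{sontag}.

\section{Problem Formulation}
We study the system
\begin{equation}\label{eq:dyn}
\dot\bfq=\bfv,\qquad \dot\bfv=\bff(\bfx)+G(\bfx)\bfu,
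\end{equation}
with state $\bfx=(\bfq,\bfv)\in\R^{2n}$, locally Lipschitz $\bff$ and $G$, and inputs in a closed convex set $\calU\subseteq\R^m$. A continuous nominal controller $\unom$ with values in $\calU$ is given. Norms are Euclidean or induced by the Euclidean norm. By the \emph{double integrator} we mean $\dot\bfv=\bfu$ with $\calU=\{\bfu\mid\|\bfu\|\le\um\}$.

A \emph{cover} is a finite family of bubbles
\[
\calB_i=\{\bfq\mid b_i(\bfq)\ge0\},\qquad
b_i(\bfq)=r_i^2-\|\bfq-\bfc_i\|^2,
\]
with $r_i>0$ and $i\in\calI=\{1,\dots,N\}$. The position must remain in $\calB=\bigcup_i\calB_i$, and the velocity must satisfy $c(\bfv)\coloneqq\vm^2-\|\bfv\|^2\ge0$. For a gain $\gamma>0$ and margins $\epsilon_i>0$, the safe set of \cite{bubble} is $\calS=\bigcup_i\calS_i$, where $\calS_i=\{\bfx\mid s_i(\bfx)\ge0\}$ and
\begin{equation}\label{eq:S}
\begin{aligned}
h_i(\bfx)&=\nabla b_i(\bfq)^\top\bfv+\gamma b_i(\bfq)-\epsilon_i,\\
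s_i(\bfx)&=\min\{b_i(\bfq),h_i(\bfx),c(\bfv)\}.
\end{aligned}
\end{equation}
Solutions under a continuous feedback need not be unique. We call a set \emph{forward invariant} if every solution that starts in it remains in it. If the set is compact, as $\calS$ is, these solutions extend to all $t\ge0$.

\begin{problem}[Safety on an arbitrary cover]\label{prob}
Determine
\begin{enumerate}
\item[(i)] parameters and input limits for which the \textsc{BubbleCBF} filter is feasible, continuous, and renders $\calS$ forward invariant;
\item[(ii)] the least input limit with which some continuous feedback keeps $\bfq(t)\in\calB$ from all of $\calS$, whatever the cover.
\end{enumerate}
\end{problem}

\section{BubbleCBF Safety Filter on Arbitrary Covers}\label{sec:bubble}

\subsection{Control Design}
Let $s=\max_is_i$ and $\Delta_i=s-s_i\ge0$. A dot denotes the derivative along \eqref{eq:dyn}, which is affine in $\bfu$. The \textsc{BubbleCBF} controller $\bfu^*(\bfx)$ is the input component of the solution of
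\begin{equation}\label{eq:qp}
\begin{aligned}
\min_{\bfu,\alpha,M}\quad&\|\bfu-\unom(\bfx)\|_P^2+q_\alpha\alpha^2+q_MM^2\\
\text{s.t.}\quad&\bfu\in\calU,\quad\alpha\ge\mu_\alpha,\quad M\ge\mu_M,\\
\forall i,\quad&\dot b_i(\bfx)+\gamma b_i(\bfq)+M\Delta_i(\bfx)\ge0,\\
\forall i,\quad&\dot h_i(\bfx,\bfu)+\alpha h_i(\bfx)+M\Delta_i(\bfx)\ge0,\\
\forall i,\quad&\dot c(\bfx,\bfu)+\alpha c(\bfv)+M\Delta_i(\bfx)\ge0,
\end{aligned}
\end{equation}
where $\|\bfz\|_P^2=\bfz^\top P\bfz$, $P\succ0$, and $q_\alpha,q_M,\mu_\alpha,\mu_M>0$.

\subsection{Feasibility and Safety Analysis}
The margin $\epsilon_i$ acts in $h_i$ by replacing $b_i$ with $\tilde b_i\coloneqq b_i-\epsilon_i/\gamma$, which describes a shrunken bubble. For nonempty $I\subseteq\calI$, define the depth
\[
\pi(I)\coloneqq\max_{\bfy\in\R^n}\min_{i\in I}\tilde b_i(\bfy).
\]
Let $\calN$ be the collection of nonempty $I$ such that $\bigcap_{i\in I}\operatorname{int}\calB_i\ne\emptyset$. Our only condition on the parameters is that shrinking destroys none of these open overlaps:
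\begin{equation}\label{eq:M}
\pi(I)>0\qquad\text{for all }I\in\calN.
\end{equation}
For every cover and every $\gamma>0$, condition \eqref{eq:M} holds for all sufficiently small margins. Tangencies and other degenerate intersections do not appear in it. By Helly's theorem, it suffices to check the sets with $|I|\le n+1$.

By \emph{weights on $I$} we mean numbers $\lambda_i\ge0$, $i\in I$, that sum to one. We write $\bfc_\lambda=\sum_i\lambda_i\bfc_i$.

\begin{lemma}[Averages of bubbles]\label{lem:mean}
Let $\emptyset\ne I\subseteq\calI$.
\begin{enumerate}
\item[(i)] For all weights $\lambda$ on $I$, there is $\pi_\lambda\ge\pi(I)$ such that
\[
\textstyle\sum_i\lambda_i\tilde b_i(\bfy)=\pi_\lambda-\|\bfy-\bfc_\lambda\|^2\quad\text{for all }\bfy.
\]
\item[(ii)] There are weights $\lambda$ on $I$ such that $\tilde b_i(\bfc_\lambda)=\pi(I)$ whenever $\lambda_i>0$.
\end{enumerate}
\end{lemma}

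\begin{proof}
The sum in (i) has gradient $-2(\bfy-\bfc_\lambda)$, which gives its form. It dominates $\min_{i\in I}\tilde b_i$, so its maximum $\pi_\lambda$ is at least $\pi(I)$. At a maximizer $\bfy$ of the concave function $\min_{i\in I}\tilde b_i$, zero is a convex combination of the active gradients $-2(\bfy-\bfc_i)$. This gives (ii).
\end{proof}

\begin{theorem}[$\calS$ is invariant for any cover and gain]\label{thm:safe}
Let $\calU=\R^m$ and let $G(\bfx)$ have a right inverse at each $\bfx\in\calS$. Consider any cover, any $\gamma,\vm>0$, and any margins satisfying \eqref{eq:M}. Then the QP \eqref{eq:qp} is feasible on an open neighborhood of $\calS$, the controller $\bfu^*$ is continuous there, and $\calS$ is forward invariant under $\bfu^*$.
\end{theorem}

\begin{proof}[Proof sketch]
Consider the bubbles with $\bfx\in\calS_i$ and $h_i(\bfx)=0$. A short step along $\bfv$ enters the interiors of all of them, so they form a set in $\calN$. By \eqref{eq:M}, every average of their shrunken versions has positive radius. For each average we give an acceleration that increases the averaged barrier and does not increase the speed. The minimax theorem turns these into one acceleration that works for all the bubbles. Appendix~\ref{app:safe} contains the full proof.
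\end{proof}

To compare with \cite{bubble}, recall that it assumes a common interior point $\bfy_I$ for every intersecting family $I$. It sets $\delta_i=\max_{I\ni i}\|\bfc_i-\bfy_I\|$ and requires $\epsilon_i<\frac12\gamma(r_i^2-\delta_i^2)$. Evaluating at $\bfy_I$ gives
\begin{equation}\label{eq:compare}
\gamma\pi(I)\ge\min_{i\in I}\bigl[\gamma(r_i^2-\delta_i^2)-\epsilon_i\bigr].
\end{equation}
Hence the hypotheses of \cite{bubble} imply \eqref{eq:M}, even after the margins are doubled.

The range of margins in \eqref{eq:M} is sharp in the following sense. Fix the cover and $\gamma$, and let $\epsilon_i=\tau\bar\epsilon_i$ with $\bar\epsilon_i>0$. Each $\pi(I)$ decreases continuously and strictly to $-\infty$ as $\tau$ grows. Thus \eqref{eq:M} holds exactly for $\tau$ below some $\tau^*\in(0,\infty)$.

\begin{proposition}[Sharpness of the margins]\label{prop:margin}
For any dynamics \eqref{eq:dyn} and any $\calU$, the following hold.
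\begin{enumerate}
\item[(i)] For every $\tau>\tau^*$ close enough to $\tau^*$, there is $\vm>0$ for which \eqref{eq:qp} is infeasible at some state of $\calS$.
\item[(ii)] If $\tau=\tau^*$ and $\pi(I)=0$ for some $I\in\calN$ with $|I|\le n$, then \eqref{eq:qp} is infeasible at some state of $\calS$ for every $\vm>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:margin}.
\end{proof}

We turn to bounded inputs. Under \eqref{eq:M}, define the \emph{neck radius} $\rho>0$ by
\begin{equation}\label{eq:rho}
\rho^2\coloneqq\min\{\pi(I)\mid I\in\calN,\ |I|\le n\}.
\end{equation}
In the plane, $\rho$ is the smallest among the radii of the shrunken bubbles and the half-lengths of those common chords that separate the two centers. Set
\begin{equation}\label{eq:A}
A\coloneqq\gamma\vm+\frac{\vm^2\bigl(\vm+\sqrt{\vm^2+\gamma^2\rho^2}\bigr)}{\gamma\rho^2}.
\end{equation}

\begin{theorem}[Exact input limit]\label{thm:input}
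Consider any cover, any $\gamma,\vm>0$, and any margins satisfying \eqref{eq:M}.
\begin{enumerate}
\item[(i)] Suppose that, on $\calS$, $\|\bff\|\le k_f$ and $G$ has a right inverse with $\|G^\dagger\|\le k_G$. If $\calU\supseteq\{\bfu\mid\|\bfu\|\le\um\}$ and $\um>k_G(A+k_f)$, then all conclusions of Theorem~\ref{thm:safe} hold.
\item[(ii)] There is $\bfx\in\calS$ at which every input that is feasible for \eqref{eq:qp} satisfies $\|\bff(\bfx)+G(\bfx)\bfu\|\ge A$.
\item[(iii)] For the double integrator, \eqref{eq:qp} is feasible on all of $\calS$ if and only if $\um\ge A$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:input}.
\end{proof}

Formula \eqref{eq:A} identifies the best gain. Fix the ratios $\epsilon_i/\gamma$, and hence $\rho$. With $w=\sqrt{1+\gamma^2\rho^2/\vm^2}$, we have $A\rho/\vm^2=w\sqrt{(w+1)/(w-1)}$. This is smallest when $w^2=w+1$, that is, at the golden ratio $w=\varphi$. Therefore,
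\[
\min_{\gamma>0}A=\varphi^{5/2}\,\frac{\vm^2}{\rho}\approx3.33\,\frac{\vm^2}{\rho},
\]
and the minimizer is $\gamma=\sqrt\varphi\,\vm/\rho$. Since $\rho<r_{\max}$, the best gain always lies outside the range $\gamma<\vm/r_{\max}$.

For the double integrator, \cite[Thm.~IV.3]{bubble} requires $\um$ to exceed
\[
(\vm+\gamma r_{\max})\max_i\frac{2\vm^2+2\gamma r_i\vm}{\frac12\gamma(r_i^2-\delta_i^2)-\epsilon_i}.
\]
By \eqref{eq:compare}, one of the denominators is at most $\gamma\rho^2/2$. Since $r_i\ge\rho$, the expression is at least
\[
\frac{4\vm(\vm+\gamma r_{\max})(\vm+\gamma\rho)}{\gamma\rho^2},
\]
which exceeds both $2A$ and $4\vm^2r_{\max}/\rho^2$. For example, take $r_{\max}=2$~m, $\rho=0.2$~m, and $\vm=1$~m/s. The earlier bound is above $200$~m/s$^2$ for every gain it allows, while $16.7$~m/s$^2$ suffices at the best gain.

\section{Braking Safety Filter}\label{sec:brake}
By Theorem~\ref{thm:input}, one thin overlap anywhere in the cover forces the QP \eqref{eq:qp} to use large accelerations. We now remove this dependence by enlarging the safe set. We also drop full actuation. To include wheeled robots, we allow $\bfx$ to be the state of any control-affine system on a Euclidean space with locally Lipschitz coefficients, provided that $\bfq$ and $\bfv$ are smooth functions of $\bfx$ that obey \eqref{eq:dyn}.

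\subsection{Control Design}
Fix a deceleration $\ab>0$ and a smoothing speed $\nu>0$. Let
\[
T(\bfv)=\frac{\sqrt{\|\bfv\|^2+\nu^2}}{2\ab},\qquad
k(\bfv)=\frac{2\ab\sqrt{\|\bfv\|^2+\nu^2}}{2\|\bfv\|^2+\nu^2}.
\]
The inequality of arithmetic and geometric means gives $k(\bfv)\|\bfv\|\le\ab$. Under the braking law $\dot\bfv=-k(\bfv)\bfv$, the \emph{stopping point} $\bfp\coloneqq\bfq+T(\bfv)\bfv$ does not move:
\begin{equation}\label{eq:pdot}
\dot\bfp=\Bigl(1-k(\bfv)\frac{2\|\bfv\|^2+\nu^2}{2\ab\sqrt{\|\bfv\|^2+\nu^2}}\Bigr)\bfv=0.
\end{equation}
The new safe set is
\[
\calK\coloneqq\{\bfx\mid\|\bfv\|\le\vm,\ [\bfq,\bfp]\subseteq\calB\}.
\]
It depends only on the union $\calB$, since the segment $[\bfq,\bfp]$ may cross many bubbles. It contains every state at rest in $\calB$.

\begin{assumption}[Straight-line braking]\label{as:brake}
The set $\calU$ is compact, $\unom$ is locally Lipschitz, and $\bff,G$ are bounded on $\calK$. On an open set $\Omega\supseteq\calK$ there is a locally Lipschitz map $\ub:\Omega\to\calU$ with $\bff+G\ub=-k(\bfv)\bfv$.
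\end{assumption}

For a fully actuated system with $\bfx=(\bfq,\bfv)$ and inputs in a ball of radius $\um$, one can take $\ub=-G^\dagger(k\bfv+\bff)$, where $G^\dagger$ is the pseudoinverse. This input is admissible near $\calK$ if $\um>\|G^\dagger\|(\ab+\|\bff\|)$ on $\calK$.

Let $b=\max_ib_i$ and $\bfy_\xi=\bfq+\xi(\bfp-\bfq)$ for $\xi\in[0,1]$. With constants $\alpha,M>0$, define
\begin{align*}
F_0(\bfx,\xi,\bfu)&=\dot c(\bfx,\bfu)+\alpha c(\bfv),\\
F_i(\bfx,\xi,\bfu)&=\nabla b_i(\bfy_\xi)^\top\dot\bfp(\bfx,\bfu)+\alpha b(\bfy_\xi)\\
&\quad+M\bigl(b(\bfy_\xi)-b_i(\bfy_\xi)\bigr),\qquad i\in\calI,
\end{align*}
and let $F(\bfx,\bfu)$ be their minimum over $0\le i\le N$ and $\xi\in[0,1]$. Computing $F$ is a finite task. The differences $b_i-b_j$ are affine, so $[0,1]$ splits into at most $N$ intervals on which $b(\bfy_\xi)$ equals a single $b_j(\bfy_\xi)$. Each $F_i$ is concave in $\xi$ on these intervals, so only their endpoints matter.

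Choose $\sigma,\kappa>0$ and an integer $L\ge1$, and write $[z]_+=\max\{z,0\}$. Let $\hat\bfu(\bfx)$ minimize, over $\bfu\in\calU$,
\begin{equation}\label{eq:soft}
\|\bfu-\unom\|_P^2+\kappa\sum_{i=0}^N\sum_{j=0}^L\bigl[3\sigma-F_i(\bfx,j/L,\bfu)\bigr]_+^2.
\end{equation}
This problem is always feasible, and it is a QP with slack variables when $\calU$ is a polytope. The \emph{braking filter} is
\begin{equation}\label{eq:filter}
\uK=(1-\chi)\ub+\chi\hat\bfu,\quad
\chi=\min\Bigl\{1,\frac{[F(\bfx,\hat\bfu)]_+}{\sigma}\Bigr\}.
\end{equation}

\subsection{Feasibility and Safety Analysis}
For the set $\calS$ in \eqref{eq:S}, let $\epsilon=\min_i\epsilon_i$ and
\begin{equation}\label{eq:A0}
A_0\coloneqq\frac{\vm}{2}\max\Bigl\{\gamma,\frac{\vm^2}{\epsilon}\Bigr\}.
\end{equation}

\begin{theorem}[$\calK$ is invariant and contains $\calS$]\label{thm:brake}
Consider any cover and any positive parameters, with or without \eqref{eq:M}. Under Assumption~\ref{as:brake}, the following hold.
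\begin{enumerate}
\item[(i)] The map $\uK:\Omega\to\calU$ is locally Lipschitz and renders $\calK$ forward invariant.
\item[(ii)] If $\ab>A_0$ and $\nu^2\le\vm^2(\ab^2/A_0^2-1)$, then $\calS\subseteq\calK$.
\item[(iii)] If $\kappa$ and $L$ are large enough, given the other parameters, then
\[
\|\uK(\bfx)-\unom(\bfx)\|_P\le\|\bfu-\unom(\bfx)\|_P
\]
for all $\bfx\in\calK$ and all $\bfu\in\calU$ with $F(\bfx,\bfu)\ge3\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:brake}.
\end{proof}

Part (iii) takes the place of exact minimal deviation. The filter is at least as close to $\unom$ as any input that meets the constraints with the arbitrarily small slack $3\sigma$.

We next compare both filters with all continuous feedbacks. Let $\rho_0>0$ denote the neck radius \eqref{eq:rho} computed with zero margins. Consider the double integrator, and fix $\gamma$, $\vm$, and a common margin $\epsilon_i=\epsilon$. For $\varrho\ge0$, let $\uopt(\varrho)$ be the infimum of the limits $\um>0$ with the following property: for every cover with $\rho_0\ge\varrho$, some continuous feedback $\R^{2n}\to\calU$ keeps $\bfq(t)\in\calB$ along every solution that starts in $\calS$. The value $\uopt(0)$ is the worst case over all covers.

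\begin{theorem}[Optimal input limit]\label{thm:optimal}
Consider the double integrator with $n\ge2$. Let $\bar\varrho=\max\{\varrho,\epsilon/(2\vm)\}$ and
\[
\Alow\coloneqq\max\Bigl\{\frac{\gamma\vm}{2},\frac{\vm^2}{4\bar\varrho}\Bigr\}.
\]
Then $\Alow\le\uopt(\varrho)\le14\Alow$. If $\varrho\le\epsilon/(2\vm)$, and in particular if $\varrho=0$, then $\uopt(\varrho)=A_0$.
\end{theorem}

\begin{proof}[Proof sketch]
The upper bounds come from Theorems~\ref{thm:input} and~\ref{thm:brake}. The first term of $\Alow$ is the cost of stopping before the wall of a large bubble. For the second, take two large bubbles with a thin overlap. The set $\calS$ contains a segment of states that move parallel to the overlap, too fast to stop within it. One end of the segment is forced into each bubble, so some intermediate solution leaves $\calB$ between them. See Appendix~\ref{app:optimal}.
\end{proof}

\section{Safe Differential-Drive Robot Navigation}
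Let a robot have position $\bfq\in\R^2$, heading $\theta\in\R$, and signed speed $V$, with
\begin{equation}\label{eq:dd}
\dot\bfq=V\bfe_\theta,\qquad\dot\theta=\omega,\qquad\dot V=a,
\end{equation}
where $\bfe_\theta=(\cos\theta,\sin\theta)$. The input $\bfu=(a,\omega)$ satisfies $|a|\le a_{\max}$ and $|\omega|\le\omega_{\max}$. The velocity $\bfv=V\bfe_\theta$ obeys \eqref{eq:dyn} with $\bff=0$ and $G=[\,\bfe_\theta\ \ V\bfe_{\theta+\pi/2}\,]$. This matrix is singular at rest. For that reason, \cite[Cor.~V.2]{bubble} gives feasibility only above a positive speed, and for a small enough gain and speed limit. The braking filter needs none of these restrictions.

\begin{corollary}[Differential-drive safety, including at rest]
Consider \eqref{eq:dd} with any cover, any $a_{\max},\omega_{\max},\vm>0$, and a locally Lipschitz $\unom$. With $\ab=a_{\max}$, the filter \eqref{eq:filter} is locally Lipschitz and meets the input limits. From each state of $\calK$, the closed-loop solution is unique and stays in $\calK$ for all $t\ge0$. If $a_{\max}>A_0$ and $\nu$ is small enough, then $\calK\supseteq\calS$.
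\end{corollary}

\begin{proof}
The input $\ub=(-k(\bfv)V,0)$ satisfies Assumption~\ref{as:brake} on the whole state space, so Theorem~\ref{thm:brake} applies. Solutions exist for all $t\ge0$ because $\bfq$, $V$, and $\dot\theta$ are bounded on $\calK$.
\end{proof}

\section{Conclusions}
For fully actuated systems and margins satisfying \eqref{eq:M}, the \textsc{BubbleCBF} filter is feasible, continuous, and safe for every cover, gain, and speed limit, and \eqref{eq:A} is its exact acceleration threshold. For systems that can brake in a straight line, the braking filter protects all of $\calS$ above the threshold \eqref{eq:A0}. For double integrators with $n\ge2$, this is the best worst-case threshold among continuous feedbacks. When the neck radius is known to exceed $\epsilon/(2\vm)$, we have determined the optimal input limit only within a factor of $14$. Our results concern safety in continuous time. They do not guarantee progress toward a goal, and the braking filter has not been tested experimentally.

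\section{Appendix}
Write $\bfa=\bff+G\bfu$ for the acceleration and $\bfq^+=\bfq+\bfv/\gamma$. Expanding the quadratic $b_i$ gives
\begin{align}
b_i(\bfq+t\bfv)&=(1-\gamma t)b_i(\bfq)+t\bigl(h_i+\epsilon_i-t\|\bfv\|^2\bigr),\label{eq:line}\\
h_i&=\gamma\tilde b_i(\bfq^+)+\|\bfv\|^2/\gamma,\label{eq:plus}\\
\tfrac12\dot h_i&=-\|\bfv\|^2-(\bfq-\bfc_i)^\top(\bfa+\gamma\bfv).\label{eq:hdot}
\end{align}
Also, $\dot c=-2\bfv^\top\bfa$. Under \eqref{eq:M}, let
\[
\ell=\bigl(\sqrt{\vm^2+\gamma^2\rho^2}-\vm\bigr)/\gamma.
\]
Then $0<\ell<\rho$ and
\begin{equation}\label{eq:ell}
\gamma\ell^2+2\vm\ell=\gamma\rho^2,\qquad A=\gamma\vm+\vm^2/\ell.
\end{equation}

We use the following standard fact. A continuous function of time that starts nonnegative stays nonnegative if its lower right Dini derivative is nonnegative whenever the function is negative. Indeed, it is nondecreasing on every interval on which it is negative.

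\subsection{Proof of Theorem~\ref{thm:safe}}\label{app:safe}

\begin{lemma}[Common acceleration]\label{lem:common}
Assume \eqref{eq:M}. Let $A'>A$, $\bfx\in\calS$, and $J=\{i\mid\bfx\in\calS_i,\ h_i(\bfx)=0\}$. There is $\bfa$ with $\|\bfa\|\le A'$ such that $\dot h_i>0$ for all $i\in J$, and $\dot c>0$ if $\bfv\ne0$.
\end{lemma}

\begin{proof}
If $J=\emptyset$, take $\bfa=-A'\bfv/\vm$. Assume $J\ne\emptyset$.

\emph{Step 1: $\pi_\lambda\ge\rho^2$ for all weights $\lambda$ on $J$.}
By \eqref{eq:line}, $b_i(\bfq+t\bfv)>0$ for all $i\in J$ and small $t>0$. Hence $J$ and its nonempty subsets belong to $\calN$. Averaging \eqref{eq:plus} and using Lemma~\ref{lem:mean}(i) gives
\begin{equation}\label{eq:pil}
\pi_\lambda=\|\bfq^+-\bfc_\lambda\|^2-\|\bfv\|^2/\gamma^2.
\end{equation}
Since $\pi_\lambda\ge\pi(J)>0$ for all $\lambda$, the point $\bfq^+$ lies outside the convex hull of $\{\bfc_i\}_{i\in J}$. The nearest point of the hull therefore lies in a supporting hyperplane, and it is a convex combination of centers in that hyperplane. By Carath\'eodory's theorem in dimension $n-1$, it equals $\bfc_{\lambda^*}$ for weights $\lambda^*$ on some $I\subseteq J$ with $|I|\le n$. Now \eqref{eq:pil} yields $\pi_\lambda\ge\pi_{\lambda^*}\ge\pi(I)\ge\rho^2$.

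\emph{Step 2: one averaged constraint.}
Let
\[
D=\{\bfa\mid\|\bfa\|\le A',\ \bfv^\top\bfa\le0\}.
\]
Fix weights $\lambda$ on $J$ and put $\bfz=\bfq-\bfc_\lambda$. Averaging $h_i=0$ and \eqref{eq:hdot} gives
\begin{gather}
2\bfz^\top\bfv=\gamma(\pi_\lambda-\|\bfz\|^2),\label{eq:avg}\\
\phi(\lambda,\bfa)\coloneqq\tfrac12\textstyle\sum_i\lambda_i\dot h_i=-\bfz^\top\bfa-\|\bfv\|^2-\gamma\bfz^\top\bfv.\notag
\end{gather}
We find $\bfa\in D$ with $\phi(\lambda,\bfa)>0$.

Case (a): $\bfz^\top\bfv\ge0$. By \eqref{eq:avg} and Step~1, $\gamma\|\bfz\|^2+2\vm\|\bfz\|\ge\gamma\rho^2$, so $\|\bfz\|\ge\ell$ by \eqref{eq:ell}. The vector $\bfa=-A'\bfz/\|\bfz\|$ lies in $D$. Since $A'-\gamma\vm>\vm^2/\ell$,
\[
\phi(\lambda,\bfa)\ge(A'-\gamma\vm)\|\bfz\|-\vm^2>0.
\]

Case (b): $\bfz^\top\bfv<0$. Write $\bfz=-\xi\bfv+\bfz_\perp$ with $\xi>0$ and $\bfz_\perp\perp\bfv$. Then
\begin{align*}
\phi(\lambda,\bfa)&=-\bfz^\top\bfa-(1-\gamma\xi)\|\bfv\|^2,\\
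\|\bfz_\perp\|^2&=\pi_\lambda+\xi(2/\gamma-\xi)\|\bfv\|^2,
\end{align*}
where the second line restates \eqref{eq:avg}. If $\gamma\xi>1$, take $\bfa=0$. Otherwise $\|\bfz_\perp\|\ge\rho>\ell$. Then $\bfa=-A'\bfz_\perp/\|\bfz_\perp\|$ lies in $D$ and gives $\phi(\lambda,\bfa)\ge A'\ell-\vm^2>0$.

\emph{Step 3: all constraints together.}
The function $\phi$ is affine in each argument, and both arguments range over compact convex sets. By the minimax theorem and Step~2,
\[
\max_{\bfa\in D}\min_\lambda\phi(\lambda,\bfa)=\min_\lambda\max_{\bfa\in D}\phi(\lambda,\bfa)>0.
\]
Thus some $\bfa_0\in D$ gives $\dot h_i>0$ for all $i\in J$. For small $t>0$, the vector $(1-t)\bfa_0-tA'\bfv/\vm$ has all the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
The only property of the actuation that we use is that, for some $A'>A$ and all $\bfx\in\calS$,
\begin{equation}\label{eq:reach}
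\{\bfa\mid\|\bfa\|\le A'\}\subseteq\bff(\bfx)+G(\bfx)\calU.
\end{equation}

\emph{Feasibility.} Fix $\bfx\in\calS$ and let $\bfu\in\calU$ produce the acceleration of Lemma~\ref{lem:common}. If $\Delta_i(\bfx)=0$, then $\bfx\in\calS_i$. For such $i$, the first barrier constraint of \eqref{eq:qp} has value $h_i+\epsilon_i>0$. In each of the other two, either the barrier is positive, or it is zero and has a positive derivative. Both therefore hold strictly for large $\alpha$. With $\alpha$ fixed, the constraints with $\Delta_i(\bfx)>0$ hold strictly for large $M$.

Call $\bfw=(\bfu,\alpha,M)$ \emph{strict at} $\bfx$ if it is feasible and satisfies all $3N$ barrier constraints strictly. The constraints are continuous in $\bfx$. Hence the states that admit a strict point form an open set $\Omega_0$, and we have shown that $\calS\subseteq\Omega_0$.

\emph{Continuity.} The cost is strongly convex, so \eqref{eq:qp} has a unique solution $\bfw^*(\bfx)$ on $\Omega_0$. Let $\bfx_j\to\bfx\in\Omega_0$ and let $\bar\bfw$ be strict at $\bfx$. For each $t\in(0,1]$, the point $\bfw_t=(1-t)\bfw^*(\bfx)+t\bar\bfw$ is strict at $\bfx$, and so it is feasible at $\bfx_j$ for large $j$. It follows that the sequence $\bfw^*(\bfx_j)$ is bounded. Each of its limit points is feasible at $\bfx$ and costs no more than $\bfw_t$. Letting $t\to0$ shows that every limit point equals $\bfw^*(\bfx)$.

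\emph{Invariance.} Closed-loop solutions in $\Omega_0$ exist by Peano's theorem and are $C^1$. Suppose that $s<0$ at some time, and choose $i$ with $s_i=s$, so that $\Delta_i=0$. Each barrier $\zeta\in\{b_i,h_i,c\}$ that attains the minimum $s_i$ is negative, so \eqref{eq:qp} gives $\dot\zeta>0$. Thus $s_i$ has a positive right derivative. Since $s\ge s_i$, with equality at this time, $s$ has a positive lower right Dini derivative. Hence $s$ cannot become negative along a solution that starts in $\calS$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:input}}\label{app:input}
\begin{proof}
(i) Take $A'=\um/k_G-k_f>A$. If $\|\bfa\|\le A'$, then $G^\dagger(\bfa-\bff)\in\calU$. Thus \eqref{eq:reach} holds, and the preceding proof applies.

(ii) Suppose that $\|\bfv\|=\vm$, $b_i(\bfq)\ge0$, and $h_i(\bfx)=0$. Then $0=s_i\le s\le c=0$, so $\bfx\in\calS$ and $\Delta_i(\bfx)=0$, whatever the other bubbles are. At such a state, \eqref{eq:qp} requires
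\begin{equation}\label{eq:tight}
\dot h_i\ge0,\qquad\bfv^\top\bfa\le0.
\end{equation}

Let $I$ attain the minimum in \eqref{eq:rho}, and let $\lambda$ be as in Lemma~\ref{lem:mean}(ii). Put $\bfy=\bfc_\lambda$ and $I'=\{i\mid\lambda_i>0\}$. There are at most $n$ vectors $\bfc_i-\bfy$, $i\in I'$, and their weighted sum is zero. Hence some unit vector $\bfe$ is orthogonal to all of them. Take $\bfq=\bfy+\ell\bfe$ and $\bfv=\vm\bfe$. For $i\in I'$, we have $\tilde b_i(\bfq)=\rho^2-\ell^2\ge0$ and, by \eqref{eq:ell},
\[
h_i=-2\ell\vm+\gamma(\rho^2-\ell^2)=0.
\]
Thus \eqref{eq:tight} is required for all $i\in I'$. Averaging \eqref{eq:hdot} gives
\begin{equation}\label{eq:need}
-\ell\,\bfe^\top\bfa\ge\vm^2+\gamma\ell\vm,
\end{equation}
and so $\|\bfa\|\ge A$.

(iii) Necessity follows from (ii). For sufficiency, fix $\bfx\in\calS$ and let $A'\downarrow A$ in Lemma~\ref{lem:common}. A limit point $\bfa$ satisfies $\|\bfa\|\le A$, $\dot c\ge0$, and $\dot h_i\ge0$ for $i\in J$. Choosing $\alpha$ and then $M$ large, as before, gives a feasible point.
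\end{proof}

\subsection{Proof of Proposition~\ref{prop:margin}}\label{app:margin}
\begin{proof}
(i) Choose $I\in\calN$ with $\pi(I)=0$ at $\tau^*$. For $\tau>\tau^*$, write $\pi(I)=-\beta^2$, where $\beta>0$ tends to zero as $\tau\downarrow\tau^*$. Let $\lambda$ be as in Lemma~\ref{lem:mean}(ii), and put $\bfy=\bfc_\lambda$ and $I'=\{i\mid\lambda_i>0\}$. For $i\in I'$, we have $b_i(\bfy)=\epsilon_i/\gamma-\beta^2$. If $\tau$ is close to $\tau^*$, then $\bfy\in\calB_i$, and $\|\bfq-\bfy\|\le\beta$ implies
\[
b_i(\bfq)\ge\epsilon_i/\gamma-2r_i\beta-2\beta^2>0.
\]
We choose a state with $\|\bfq-\bfy\|\le\beta$ and $h_i=0$ for all $i\in I'$, and we set $\vm=\|\bfv\|$. With $\bfw=\bfa+\gamma\bfv$, the requirement \eqref{eq:tight} becomes
\begin{equation}\label{eq:sep}
(\bfc_i-\bfq)^\top\bfw\ge\vm^2\ge(\bfq^+-\bfq)^\top\bfw,\quad i\in I'.
\end{equation}

Case (a): $\bfc_j\ne\bfy$ for some $j\in I'$. Let $\bfe$ be a unit vector parallel to $\bfc_j-\bfy$, and take $\bfq=\bfy-\beta\bfe$ and $\bfv=\gamma\beta\bfe$. Then $\bfq^+=\bfy$, and $h_i=0$ on $I'$ by \eqref{eq:plus}. By \eqref{eq:sep}, the numbers $(\bfc_i-\bfy)^\top\bfw$, $i\in I'$, are nonnegative. Their weighted sum is zero, so they all vanish. Hence $\bfe^\top\bfw=0$ and $(\bfc_j-\bfq)^\top\bfw=0$, which contradicts \eqref{eq:sep}.

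Case (b): $\bfc_i=\bfy$ for all $i\in I'$. For any unit vector $\bfe$, take $\bfq=\bfy-\frac12\beta\bfe$ and $\bfv=\frac54\gamma\beta\bfe$. By \eqref{eq:plus}, $h_i=\gamma\beta^2(-1-\frac9{16}+\frac{25}{16})=0$. Now \eqref{eq:sep} reads $\frac12\beta\bfe^\top\bfw\ge\vm^2\ge\frac54\beta\bfe^\top\bfw$, which is impossible.

(ii) Repeat the construction in the proof of Theorem~\ref{thm:input}(ii) for the given $I$, with $\rho$ and $\ell$ replaced by zero. Then \eqref{eq:need} reads $0\ge\vm^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:brake}}\label{app:brake}
\begin{proof}
(i) \emph{Regularity.} Let $\Phi(\bfx,\bfu)$ be the cost \eqref{eq:soft}. It is strongly convex in $\bfu$ with modulus $\mu=2\lambda_{\min}(P)$, and $\nabla_\bfu\Phi$ is locally Lipschitz in $(\bfx,\bfu)$. Adding the first-order optimality conditions for the minimizers $\hat\bfu_1,\hat\bfu_2$ at two states $\bfx_1,\bfx_2$ gives
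\[
\mu\|\hat\bfu_1-\hat\bfu_2\|\le\|\nabla_\bfu\Phi(\bfx_1,\hat\bfu_2)-\nabla_\bfu\Phi(\bfx_2,\hat\bfu_2)\|.
\]
Since $\calU$ is compact, $\hat\bfu$ is locally Lipschitz. So is $F$, because it is a minimum of jointly locally Lipschitz functions over a fixed compact index set. Hence $\chi$ and $\uK$ are locally Lipschitz. Moreover, $\uK\in\calU$ by convexity.

\emph{Speed limit.} Either $\chi=0$, or $F_i(\bfx,\xi,\hat\bfu)>0$ for all $i$ and $\xi$. In both cases, along the closed loop,
\[
\dot c=2(1-\chi)k(\bfv)\|\bfv\|^2+\chi\,\dot c(\bfx,\hat\bfu)\ge-\chi\alpha c.
\]
Hence $c$ stays nonnegative.

\emph{Stopping segment.} Let $H=\min_{\xi\in[0,1]}b(\bfy_\xi)$, so that $[\bfq,\bfp]\subseteq\calB$ if and only if $H\ge0$. Consider a time $t$ with $H(t)<0$. By \eqref{eq:pdot}, the closed-loop derivative of $\bfp$ at this time is $\bfw=\chi\,\dot\bfp(\bfx,\hat\bfu)$. For small $\eta>0$,
\begin{align*}
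\bfp(t+\eta)&=\bfp+\eta\bfw+o(\eta),\\
\bfq(t+\eta)&=\bfq+\frac{\eta}{T(\bfv)}(\bfp+\eta\bfw-\bfq)+o(\eta),
\end{align*}
where the right-hand sides are evaluated at time $t$. Both endpoints of the new stopping segment, and hence all of its points, lie within $o(\eta)$ of $[\bfq,\bfp+\eta\bfw]$. Since $b$ is locally Lipschitz,
\[
H(t+\eta)\ge\min_{\xi\in[0,1]}b(\bfy_\xi+\xi\eta\bfw)-o(\eta).
\]
For each $\xi$, pick $i$ with $b_i(\bfy_\xi)=b(\bfy_\xi)$. The dichotomy on $\chi$ gives $\nabla b_i(\bfy_\xi)^\top\bfw\ge-\chi\alpha b(\bfy_\xi)$. For $\eta\le1/\alpha$, we obtain
\begin{align*}
b(\bfy_\xi+\xi\eta\bfw)&\ge b_i(\bfy_\xi+\xi\eta\bfw)\\
&\ge(1-\xi\eta\chi\alpha)\,b(\bfy_\xi)-\eta^2\|\bfw\|^2\\
&\ge H(t)-\eta^2\|\bfw\|^2,
\end{align*}
where the last step uses $b(\bfy_\xi)\ge H(t)$ and $H(t)<0$. Thus the lower right Dini derivative of $H$ is nonnegative whenever $H<0$, and $\calK$ is forward invariant.

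(ii) Let $\bfx\in\calS_i$. The bound on $\nu$ gives
\[
T(\bfv)\le\frac{\vm}{2A_0}=\min\Bigl\{\frac1\gamma,\frac{\epsilon}{\vm^2}\Bigr\}.
\]
Both terms on the right of \eqref{eq:line} are therefore nonnegative for $0\le t\le T(\bfv)$. Hence $[\bfq,\bfp]\subseteq\calB_i$ and $\bfx\in\calK$.

(iii) On $\calK\times\calU$, the vectors $\bfq$, $\bfp$, and $\dot\bfp$ are bounded. The maps $\xi\mapsto F_i(\bfx,\xi,\bfu)$ thus have a common Lipschitz constant $\Lambda$. Let $R$ be the diameter of $\calU$ in the $P$-norm, and take $L\ge\Lambda/\sigma$ and $\kappa\ge R^2/\sigma^2$. If $F(\bfx,\bfu)\ge3\sigma$, then $\bfu$ incurs no penalty in \eqref{eq:soft}, so
\[
\|\hat\bfu-\unom\|_P^2\le\Phi(\bfx,\hat\bfu)\le\|\bfu-\unom\|_P^2\le\kappa\sigma^2.
\]
Each penalty term at $\hat\bfu$ is then at most $\kappa\sigma^2$, which gives $F_i(\bfx,j/L,\hat\bfu)\ge2\sigma$ for all $i$ and $j$. Hence $F(\bfx,\hat\bfu)\ge2\sigma-\Lambda/L\ge\sigma$, so $\chi=1$ and $\uK=\hat\bfu$.
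\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}
\begin{proof}
\emph{Lower bound.} Let $0<\um<\Alow$. Put $t_*=\vm/\um$ and $d=\vm^2/(2\um)$. Let $\bfe_1,\bfe_2$ be the first two coordinate vectors and $q_1,q_2$ the corresponding coordinates of $\bfq$. Every trajectory with $\bfv(0)=\vm\bfe_1$ and $\|\bfu\|\le\um$ satisfies
\begin{equation}\label{eq:ball}
\|\bfq(t_*)-\bfq(0)-2d\bfe_1\|\le d.
\end{equation}

Case (a): $\um<\gamma\vm/2$, so $d>\vm/\gamma$. Take one bubble of large radius $r\ge\varrho$ centered at the origin. Then $\rho_0=r$, $\rho^2=r^2-\epsilon/\gamma$, and $(\ell\bfe_1,\vm\bfe_1)\in\calS$ by \eqref{eq:ell}. As $r\to\infty$, $r-\ell\to\vm/\gamma<d$. For large $r$, \eqref{eq:ball} gives $q_1(t_*)\ge\ell+d>r$, so every trajectory from this state leaves $\calB$.

Case (b): $\um<\vm^2/(4\bar\varrho)$, so $d>2\bar\varrho$. Take two bubbles with centers $\pm2d\bfe_2$ and squared radius $4d^2+\bar\varrho^2$. Then $\rho_0=\bar\varrho\ge\varrho$, and every $\bfq\in\calB$ with $q_2=0$ has $\|\bfq\|\le\bar\varrho$. Consider the initial states
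\[
\bfx_\xi=(-\bar\varrho\bfe_1+\xi\bfe_2,\ \vm\bfe_1),\qquad|\xi|\le2d.
\]
For a bubble $i$ with the nearer center,
\begin{align*}
b_i&=4d^2-(2d-|\xi|)^2\ge0,\\
h_i&=2\bar\varrho\vm+\gamma b_i-\epsilon\ge0,
\end{align*}
so $\bfx_\xi\in\calS$. By \eqref{eq:ball}, every trajectory from $\bfx_\xi$ has $q_1(t_*)>\bar\varrho$. Moreover, $q_2(t_*)>0$ if $\xi=2d$, and $q_2(t_*)<0$ if $\xi=-2d$.

Take any continuous feedback $\R^{2n}\to\calU$. Its mollifications are smooth, take values in $\calU$, and converge to it locally uniformly. For each mollification, $q_2(t_*)$ is continuous in $\xi$, so it vanishes for some $\xi$. The corresponding solutions are uniformly bounded and uniformly Lipschitz on $[0,t_*]$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly. Passing to the limit in the integral equation gives a solution under the original feedback that starts at some $\bfx_\xi$ and has $q_2(t_*)=0$. By \eqref{eq:ball}, it also has $q_1(t_*)>\bar\varrho$, so $\bfq(t_*)\notin\calB$.

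The two cases show that $\uopt(\varrho)\ge\Alow$.

\emph{Upper bound for $\varrho\le\epsilon/(2\vm)$.} Here $\Alow=A_0$. For $\um>A_0$, apply Theorem~\ref{thm:brake} with $\ab=\um$, small $\nu$, $\ub=-k(\bfv)\bfv$, $\unom=0$, and $\Omega=\R^{2n}$. This gives $\uopt(\varrho)\le A_0$.

\emph{Upper bound for $\varrho>\epsilon/(2\vm)$.} Fix a cover with $\rho_0\ge\varrho$. Let $\calS'$ be the safe set with gain $\gamma'=\max\{\gamma,\vm/\varrho\}$ and a common margin $\epsilon'\le\epsilon$ small enough for \eqref{eq:M}. Raising the gain and lowering the margin does not decrease $h_i$ where $b_i\ge0$, so $\calS\subseteq\calS'$. The threshold \eqref{eq:A} decreases in $\rho$, and $\rho\to\rho_0\ge\varrho$ as $\epsilon'\to0$. The threshold for $\calS'$ therefore tends to a value that is at most
\[
\gamma'\vm+(1+\sqrt2)\frac{\vm^2}{\varrho}\le(8+4\sqrt2)\Alow<14\Alow.
\]
For $\um=14\Alow$ and small $\epsilon'$, Theorem~\ref{thm:input}(i) gives a continuous controller on an open neighborhood of $\calS'$ that renders $\calS'$ forward invariant. Multiply it by a continuous cutoff with values in $[0,1]$ that equals one near $\calS'$ and has compact support in that neighborhood. The result is a continuous feedback $\R^{2n}\to\calU$ with the required property.
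\end{proof}

\end{document}
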